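\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sint}{\mathcal{S}_{\textnormal{int}}}
\newcommand{\Sext}{\mathcal{S}_{\textnormal{ext}}}
\newcommand{\seg}[2]{\lfloor #1,\,#2\rfloor}
\spnewtheorem{assmp}{Assumption}{\bfseries}{\itshape}

\begin{document}
\title{Learning Geometric Representations\\ of Objects from Contact Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how much of the geometry of a scene is determined by the rule that objects move only when an agent touches them. Reichlin et al.\ used this rule to locate a single point-like object with a representation that is equivariant to the known actions of the agent. We prove that the actions can be dispensed with. Consider two or more objects of unknown, possibly non-convex shape, which have room to move and respond to contact with noise of full support. Then every continuous injective representation obeying the rule recovers the position of the agent and the entire body of each object, up to one global projective transformation. The same holds for a single point and, under a two-sided form of the rule, for a single convex body. In dimension $n$, exactly $n+1$ known actions reduce the ambiguity to a translation, while one freely rotating object of known shape reduces it to an isometry with no actions at all. When all actions are known, we also recover any number of bodies under arbitrary dynamics.
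\end{abstract}

\section{Introduction}
An agent that sees the world through unstructured observations, such as images, has no direct access to positions or shapes. Extracting them requires supervision or structural assumptions \cite{locatello}. A common choice of supervision is the action that separates two consecutive observations. A representation that reproduces each action in its latent space is called \emph{equivariant}, and it recovers the position of the agent \cite{marchetti}.

Reichlin, Marchetti, Yin, Varava and Kragic \cite{reichlin} extended this guarantee from the agent to an object. They consider one point-like object that is displaced when the agent passes through it. Their main theorem states that a representation is a translation of the true state if it is equivariant, is injective, and lets the latent object move only when the latent agent touches it. Equivariance supplies the geometry in their proof, and contact transfers it to the object. They handle objects with volume by a Gaussian model that the theorem does not cover, and leave multiple objects open.

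In this work we show that contact already contains the geometry. If an object moves, then it lay \emph{between} the initial and final positions of the agent, and betweenness determines a projective structure. The difficulty is that a learner without actions has no fixed latent space in which to read this relation. Its encoding of the agent may depend on the objects in an arbitrary nonlinear way. We exclude such dependence by confining the latent agent between two objects. The resulting theorem has no equivariance hypothesis. In exchange, it assumes continuity of the representation, noise in the outcome of a contact, and room for the objects to move. Our contributions are:
\begin{itemize}
\item A classification of the representations that respect contact, with no knowledge of the actions, the shapes or the number of objects (Theorem~\ref{thm:main}). Examples show that it fails without continuity or noise.
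\item Two ways of recovering the metric: from $n+1$ known actions, which is optimal, or from the rigidity of one object (Corollaries~\ref{cor:labels} and~\ref{cor:rigid}).
\item An extension of the theorem of \cite{reichlin} to any number of bodies when all actions are known, which needs no continuity, noise or room (Theorem~\ref{thm:actions}).
\end{itemize}

\section{Related Work}
\textbf{Learning from Known Actions}. Group-valued actions have been used to structure representations in \cite{marchetti,keurti}. Recent results identify the latent state up to an orthogonal map for controlled linear-Gaussian systems \cite{zhang}, and up to the centralizer of the acting group for equivariant predictive representations \cite{yang}. These works condition on actions or impose equivariance. The closest work to ours is \cite{reichlin}. From it we take the contact model and the idea that injectivity forces a latent contact wherever a true one occurs. We are not aware of a later strengthening of its theorem.

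\textbf{Learning from Sparse Changes}. Latent variables can be identified when few of them change at a time \cite{ahuja}, also in object-centric architectures \cite{mansouri}. Related principles are sparsity of mechanisms \cite{lachapelle} and binary interactions driven by an observed regime variable \cite{lippe}. These results leave a separate rescaling or reparametrization of each variable or block undetermined. Our ambiguity is a single map of physical space, shared by the agent and by every point of every object.

\textbf{Geometry from Incidence}. Shapes can be estimated from contacts when the contact locations are measured \cite{yu}. Here neither the locations nor the occurrence of contacts are given. Theorem~\ref{thm:main} is similar in spirit to the Alexandrov--Zeeman theorem, in which preserving a relation forces a map into a classical group \cite{zeeman}. Its proof uses a local form of the fundamental theorem of projective geometry \cite{shiffman}; see \cite{artstein} for related results. Reconstructing a scene projectively and then upgrading to a metric is familiar from uncalibrated vision \cite{hartley}, where the projective structure comes from the camera. We assume no camera model.

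\section{Formalism and Assumptions}\label{sec:form}
Fix $n\ge2$. A \emph{body} is a non-empty compact connected subset of $\R^n$ with connected complement. It is \emph{extended} if it is not a single point. A \emph{scene} is a pair $(x,K)$, where $x\in\R^n$ is the position of the agent, $K=(K_1,\dots,K_k)$ is a tuple of pairwise disjoint bodies, and $x$ lies in no extended $K_i$. Bodies are topologized by the Hausdorff distance $d_H$.

The agent ranges over a set $\Sint\subseteq\R^n$ and the $i$-th object over a family $\mathcal K_i$ of bodies, for example the placements of a rigid shape. We write $\Sext$ for the set of pairwise disjoint tuples in $\mathcal K_1\times\dots\times\mathcal K_k$, where $k\geq 1$. The space of \emph{states} $\mathcal S$ consists of all scenes in $\Sint\times\Sext$.

\begin{assmp}\label{ass:conn}
\textnormal{(Connectedness and Reachability)} The set $\Sint$ is open and connected, and it contains every body of every family $\mathcal K_i$.
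\end{assmp}

An action $a$ takes the agent from $x$ to $y=x+a$ along the open segment $\seg xy=[x,y]\setminus\{x,y\}$. As in \cite{reichlin}, only the endpoints are required to lie in $\Sint$. We describe the dynamics, deterministic or not, by the set $\mathcal T\subseteq\mathcal S\times\mathcal S$ of \emph{transitions} that can occur.

\begin{assmp}\label{ass:cont}
\textnormal{(Contact)} In a transition from $(x,K)$ to $(y,K')$, we have $K_i'\ne K_i$ exactly when $K_i$ meets $\seg xy$. For every state $(x,K)$ and every $y\in\Sint$ such a transition exists, unless $y$ lies on an extended object that $\seg xy$ misses.
\end{assmp}

For one point-like object these are the assumptions of \cite{reichlin}. The learner will only be asked to respect one direction of the contact rule.

\begin{definition}
A pair of scenes $((x,K),(y,K'))$ is \emph{lawful} if, for every $i$, either $K_i'=K_i$ or $K_i$ meets $\seg xy$.
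\end{definition}

The next two assumptions are needed only when actions are unknown.

\begin{assmp}\label{ass:room}
\textnormal{(Room)} All sufficiently small translates of a body in $\mathcal K_i$ belong to $\mathcal K_i$. Moreover, there are $d>0$ bounding the diameters of all bodies in the families, an open ball of radius $60kd$ in $\Sint$, and bodies $L_i\in\mathcal K_i$ whose translates inside this ball all belong to $\mathcal K_i$.
\end{assmp}

The constant $60$ is not optimized. For one point-like object, the assumption just says that its set of positions is open and non-empty.

\begin{assmp}\label{ass:noise}
\textnormal{(Noise)} Every lawful pair of states is a limit of transitions.
\end{assmp}

This holds whenever the new placement of the touched objects is drawn from a law with full support on the feasible placements. Examples are the uniform displacement used in the Sprites experiment of \cite{reichlin}, and any deterministic law for the pose perturbed by Gaussian noise of arbitrarily small variance, conditioned on feasibility. The law may depend on the state and the action, and the learner need not know it.

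Finally, states are observed through an unknown bijection $\omega:\mathcal S\to\mathcal O$ onto a set of observations.

\section{Method}
\subsection{Representations and Contact}
Let $\mathcal Z$ be the space of all scenes with $m$ bodies, which we call \emph{slots}. The number $m$ need not equal $k$. A \emph{representation} is a map $\varphi:\mathcal O\to\mathcal Z$. We write
\[
\Phi=\varphi\circ\omega=(g,B),\qquad B=(B_1,\dots,B_m),
\]
so that $g(s)\in\R^n$ is the latent agent and $B_j(s)$ is the $j$-th slot. A priori, all of these depend on the whole state $s$.

\begin{definition}\label{def:cont}
The representation is \emph{continuous up to contact} if $\Phi$ is continuous and $g$ extends continuously to the set of all $(x,K)\in\Sint\times\Sext$ such that $x$ is interior to no object.
\end{definition}

For point-like objects this is plain continuity of $\Phi$. A \emph{projective transformation} is a map $P(x)=(Mx+h)/\lambda(x)$, with $\lambda$ affine, induced by an invertible $(n+1)\times(n+1)$ matrix. It is \emph{finite} where $\lambda\neq0$.

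\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:conn}--\ref{ass:noise}, let $\varphi$ be a representation such that:
\begin{enumerate}
\item $\varphi$ is continuous up to contact,
\item $\varphi$ is injective,
\item $(\Phi(s),\Phi(s'))$ is lawful for every transition $(s,s')$.
\end{enumerate}
If $k=1$ and $L_1$ is extended, require in addition that:
\begin{enumerate}
\item[4.] the slots are convex with non-empty interior, and in a transition $(s,s')$ every slot met by $\seg{g(s)}{g(s')}$ does change.
\end{enumerate}
Then there are a projective transformation $P$, finite on $\Sint$, and an injection $\sigma:\{1,\dots,k\}\to\{1,\dots,m\}$ such that, for all states and all $i$,
\begin{equation}\label{eq:main}
g(x,K)=P(x),\qquad B_{\sigma(i)}(x,K)=P(K_i).
\end{equation}
In each state, every remaining slot is a point or is disjoint from $P(\Sint)$. Conversely, if $m=k$, then Equation~\ref{eq:main} defines a representation satisfying conditions 1--3 for every such $P$ and $\sigma$.
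\end{theorem}

All proofs are in the Appendix. None of the conditions mentions the action. Nevertheless, they force the agent to be disentangled from the objects, each object to keep its own slot, and all bodies to be recovered in one coordinate system. The two-sided rule in condition 4 is the form of the contact rule that appears in the appendix of \cite{reichlin}.

\begin{proposition}\label{prop:sharp}
Theorem~\ref{thm:main} becomes false if any one of condition 1, Assumption~\ref{ass:noise} and condition 4 is removed. In each case $g$ need not even be a function of $x$.
\end{proposition}

\subsection{Recovering the Metric}
We call $\varphi$ \emph{equivariant} on a transition from $(x,K)$ to $(y,K')$ if $g(y,K')-g(x,K)=y-x$. Checking this requires knowing the action. The theorem of \cite{reichlin} asks for it on all transitions. Under our hypotheses finitely many suffice, however many objects there are.

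\begin{corollary}\label{cor:labels}
In Theorem~\ref{thm:main}, suppose that $\varphi$ is equivariant on $n+1$ consecutive transitions, and that no $n+1$ of the $n+2$ positions visited by the agent lie in a hyperplane. Then $P$ is a translation. If $\Sint$ is bounded, no choice of $n$ transitions forces the map $P$ in Equation~\ref{eq:main} to be a translation.
\end{corollary}

Alternatively, a rigid object can serve as a ruler. Call a body of positive volume \emph{isotropic} if the covariance of the uniform distribution on it is a multiple of the identity.

\begin{corollary}\label{cor:rigid}
In Theorem~\ref{thm:main}, suppose that $L_1$ has positive volume and that all values of the slot $B_{\sigma(1)}$ are congruent to each other. Then $P$ is affine. Suppose moreover that $\mathcal K_1$ contains a translate of $RL_1$ for every $R\in\mathrm{SO}(n)$. Then $P$ is a similarity, unless $L_1$ is isotropic and its slot is not. In particular, if the slot is congruent to $L_1$, then $P$ is an isometry.
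\end{corollary}

For example, let the scene contain a single ball, represented by a ball of the correct radius. Conditions 1--4 then give an isometric representation without any action labels.

\subsection{Learning the Representation}
For extended slots, condition 3 can be replaced by the vanishing of a loss on pairs of observations:
\[
\mathcal L=\mathbb E_{(s,s')}\Big[\sum_{j=1}^m\min\big\{d_H(B_j(s),B_j(s')),\ \mathrm{dist}(B_j(s),[g(s),g(s')])\big\}\Big].
\]
The two terms are analogues of the losses $\mathcal L_-$ and $\mathcal L_+$ of \cite{reichlin}, with the action replaced by the displacement of the latent agent. Suppose that the support of the data distribution contains $\mathcal T$. By continuity, $\mathcal L=0$ gives condition 3 with closed segments. Condition 3 is used only in Lemma~\ref{lem:basic}, whose proof works unchanged with closed segments when the slots are extended. Injectivity has to be enforced separately.

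\subsection{Incorporating Arbitrary Dynamics}
If all actions are known, continuity, noise and room are unnecessary. Call two states \emph{linked} if they are joined by a chain of transitions, each traversed in either direction.

\begin{theorem}\label{thm:actions}
Under Assumptions~\ref{ass:conn} and~\ref{ass:cont}, let $\varphi$ satisfy conditions 2 and 3 and be equivariant on all transitions. Then for each class of linked states there is $h\in\R^n$ such that, for every $(x,K)$ in the class, $g(x,K)=x+h$ and each $K_i+h$ is one of the slots of $\Phi(x,K)$.
\end{theorem}

For one point-like object and one slot this is the theorem of \cite{reichlin}, with one correction. That theorem asserts a single $h$ for all states, and its proof tacitly uses that all states are linked. To see that this matters, let a point have four possible positions, and let contact swap the first two and swap the last two. Take $\Phi$ to be the identity when the object is in one of the first two positions, and a large translation otherwise. All hypotheses hold, but there is no common $h$. Some assumption on the dynamics is therefore needed for a global conclusion even when actions are known.

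\section{Conclusions and Future Work}
We showed that the contact rule determines the positions and shapes in a scene up to a projective transformation, without action labels. A rigid object or $n+1$ labels then determine the metric.

Like the theorem of \cite{reichlin}, our results concern an ideal learner. We give no finite-sample or optimization guarantees, and we report no experiments. We do not know whether Assumption~\ref{ass:noise} can in general be restricted to small displacements, or how far the ball in Assumption~\ref{ass:room} can be shrunk. It is also open whether convexity can be removed from condition 4, which would cover a scene whose only object is non-convex.

\section{Appendix}
\subsection{Preliminaries}
We write $D(x,r)$ for the open ball with center $x$ and radius $r$, and $F_K=\Sint\setminus\bigcup_iK_i$ for the free space. We use two classical theorems about a continuous injection $f:U\to\R^n$, where $U\subseteq\R^n$ is open and connected and $n\ge2$.
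\begin{itemize}
\item \emph{Invariance of domain} \cite{hatcher}: $f$ is a homeomorphism onto an open set.
\item \emph{Local fundamental theorem of projective geometry} \cite{shiffman}: if $f$ maps the intersection of $U$ with each line into a line, then $f$ is the restriction of a projective transformation.
\end{itemize}

\begin{lemma}\label{lem:top}
Let $U\subseteq\R^n$ be non-empty, open and connected.
\begin{enumerate}
\item[(a)] If $\Sigma\subseteq U$ is compact, then $W\mapsto W\cap U$ is a bijection from the components of $\R^n\setminus\Sigma$ to those of $U\setminus\Sigma$.
\item[(b)] Removing from $U$ finitely many disjoint bodies contained in it leaves a connected set. In particular, $F_K$ is connected.
\item[(c)] The boundary of a body is connected. It is a point only if the body is.
\end{enumerate}
\end{lemma}
\begin{proof}
The open sets $U$ and $\R^n\setminus\Sigma$ cover $\R^n$. The reduced Mayer--Vietoris sequence shows that inclusion induces an isomorphism $\tilde H_0(U\setminus\Sigma)\to\tilde H_0(\R^n\setminus\Sigma)$. This is (a), and (b) follows by induction. The open $\varepsilon$-neighborhood $N_\varepsilon$ of a body $L$ is connected, hence so is $N_\varepsilon\setminus L$. Thus $\partial L=\bigcap_\varepsilon\overline{N_\varepsilon\setminus L}$ is a nested intersection of compact connected sets, and is connected. Finally, $L$ lies in the convex hull of $\partial L$. \qed
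\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We first match objects with slots. We then show that, in a central region, the latent agent does not depend on the objects and is a projective function of $x$. A single action through all the objects extends this to every state. The hypotheses of the theorem are in force throughout.

Call a pair of states $((x,K),(y,K'))$ \emph{weakly lawful} if $x\in F_K$, $y\in F_{K'}$, and the closed segment $[x,y]$ meets every $K_i$ with $K_i'\ne K_i$. Its \emph{latent segment} is $[g(x,K),g(y,K')]$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] The slots $B(x,K)=B(K)$ do not depend on $x$ and are continuous in $K$. The map $g_K=g(\cdot,K)$ is a homeomorphism from $F_K$ onto an open connected set $\Omega_K$ that meets no extended slot of $B(K)$.
\item[(b)] $B(K')\ne B(K)$ for all $K'\ne K$ sufficiently close to $K$.
\item[(c)] For a weakly lawful pair, if $B_j(K')\neq B_j(K)$, then $B_j(K)$ meets the latent segment.
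\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $x\in F_K$. For $y$ near $x$, the pair $((x,K),(y,K))$ is a transition. By the definition of a scene, $g(x,K)$ is not an accumulation point of any slot of $B(x,K)$. Hence $\seg{g(x,K)}{g(y,K)}$ misses these slots when $y$ is close enough, and condition 3 gives $B(y,K)=B(x,K)$. So $B(\cdot,K)$ is constant on the connected set $F_K$. By continuity it takes the same value when $x$ coincides with a point-like object. Continuity in $K$ follows by fixing $x\in F_K$. Condition 2 now makes $g_K$ injective, and invariance of domain applies. Extended slots miss $\Omega_K$ because $\Phi$ takes values in scenes.

(b) Fix $x_0\in F_K$. For $K'$ near $K$ we have $x_0\in F_{K'}$ and $g(x_0,K')\in\Omega_K$. If $B(K')=B(K)$, then $\Phi(x_0,K')=\Phi(x,K)$ for some $x$, so $K'=K$.

(c) Here $K'\neq K$, so $x\ne y$. Replacing $y$ by $y+\varepsilon(y-x)$ for small $\varepsilon>0$ gives a lawful pair of states. By Assumption~\ref{ass:noise}, the given pair is therefore a limit of transitions. By continuity, slot $j$ changes in all but finitely many of them, and so meets their latent segments. Intersection of compact sets persists under Hausdorff limits. \qed
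\end{proof}

We also write $g$ for the extension in Definition~\ref{def:cont}.

\begin{lemma}\label{lem:match}
For each $K\in\Sext$ there is an injection $\sigma_K:\{1,\dots,k\}\to\{1,\dots,m\}$ with the following properties. Fix $i$, and put $C=g(\partial K_i,K)$ and $b=B_{\sigma_K(i)}(K)$.
\begin{enumerate}
\item[(a)] $\partial b\subseteq C\subseteq b$ and $b\cap\Omega_K=\emptyset$.
\item[(b)] Let $N$ be the open $\varepsilon$-neighborhood of $K_i$, with $\varepsilon$ small. Then $A=g_K(N\setminus K_i)$ meets no slot of $B(K)$, and $W=A\cup b$ is a component of $\R^n\setminus g_K(\partial N)$. In particular, $W$ is open.
\item[(c)] If object $i$ is translated along a continuous path in $\Sext$ while the others rest, then $\sigma_K$ and all slots other than $\sigma_K(i)$ stay constant.
\end{enumerate}
\end{lemma}
\begin{proof}
For small $v$, let $K^v\in\Sext$ be obtained by translating $K_i$ by $v$. If $p\in\partial K_i$ and $p-v\notin K_i$, then $p\notin K_i+v$, and
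\begin{equation}\label{eq:nudge}
\big((p-v,K),\ (p,K^v)\big)
\end{equation}
is weakly lawful. For each $p\in\partial K_i$ there are arbitrarily small such $v\neq0$. By Lemma~\ref{lem:basic}(b,c), the latent segment meets a slot of $B(K)$. It shrinks to $g(p,K)$ as $v\to0$, so $g(p,K)$ lies in a slot. The set $C$ is connected by Lemma~\ref{lem:top}(c), so it lies in a single slot $b$. This defines $\sigma_K(i)$.

We have $C\cap\Omega_K=\emptyset$. Indeed, if $x_r\in F_K$ tends to $p\in\partial K_i$ and $g_K(x_r)$ tends to $g_K(x)$ with $x\in F_K$, then continuity of $g_K^{-1}$ gives $p=x$, which is absurd. Since $b$ is either extended or equal to $C$, it misses $\Omega_K$.

Choose $\varepsilon$ so small that $\overline N$ lies in $\Sint$ and misses the other objects, and that $A$, which approaches $C$ as $\varepsilon\to0$, misses the other slots. Put $\Sigma=g_K(\partial N)$. By Lemma~\ref{lem:top}(b), $N\setminus K_i$ is connected, so it is a component of $F_K\setminus\partial N$. Hence $A$ is a component of $\Omega_K\setminus\Sigma$. By Lemma~\ref{lem:top}(a), there is a component $W$ of $\R^n\setminus\Sigma$ with $W\cap\Omega_K=A$. It contains $C\subseteq\overline A\setminus\Sigma$. It therefore contains $b$, which is connected and misses $\Sigma$.

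By compactness, $\overline A\subseteq A\cup\Sigma\cup C$. Thus $A$ is open and closed in $W\setminus b$, which is connected by Lemma~\ref{lem:top}(b). So $W=A\cup b$, and $\partial b\subseteq\overline A\cap b\subseteq C$. If $\sigma_K(i')=\sigma_K(i)$ for some $i'\neq i$, then $g_K$ would map points of $F_K$ near $\partial K_{i'}$ into $W\cap\Omega_K=A$, contradicting its injectivity. This proves (a), (b) and the injectivity of $\sigma_K$.

For (c), local constancy suffices. The index $\sigma_K(j)$ is that of the slot containing the image of a boundary point of object $j$. This image and the disjoint compact slots vary continuously, so the index is locally constant. Next, given a small $v\ne0$, let $p$ minimize $\langle v,\cdot\rangle$ on $K_i$. Then the pair (\ref{eq:nudge}) is weakly lawful. By compactness of $\partial K_i$, its latent segment lies in any prescribed neighborhood of $C$ once $v$ is small. It then meets no slot other than $b$, and Lemma~\ref{lem:basic}(c) concludes. \qed
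\end{proof}

Rescale and translate physical space so that $d=1$ and the ball of Assumption~\ref{ass:room} is $D(0,60k)$. Replace each $L_i$ by a translate containing $0$. For $t=(t_1,\dots,t_k)$ put $K(t)=(L_i+t_i)_i$. This belongs to $\Sext$ whenever $|t_i|<59k$ and $|t_i-t_j|>2$ for all $i\ne j$. Call $t$ \emph{sparse} if all $|t_i|<50k$ and $|t_i-t_j|>4$ for $i\ne j$. Fix $3k$ collinear points of $D(0,50k)$ at spacing $9$, and call them \emph{markers}.

\begin{lemma}\label{lem:sparse}
After renumbering the slots, $\sigma_{K(t)}(i)=i$ for all sparse $t$, and $B_i(K(t))=b_i(t_i)$ depends only on $t_i$. Moreover, let $t$ be sparse and remain so when $t_i$ is replaced by $u$. Then
\begin{equation}\label{eq:trap}
g(y,K(t))\in b_i(u)\qquad\text{for all }y\in\partial(L_i+u)\setminus(L_i+t_i).
\end{equation}
\end{lemma}
\begin{proof}
Two sparse tuples that differ in one entry are joined by a path in $\Sext$ moving only that object. Indeed, the closed balls of radius $2$ around the other entries are disjoint, so their complement in $D(0,59k)$ is connected. Given any two sparse tuples, at least $k$ markers are at distance greater than $4$ from all their entries. Passing through these markers, we can turn one tuple into the other one entry at a time, staying sparse and never moving an entry on which they agree. Lemma~\ref{lem:match}(c) gives the first claim.

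Let $K[v]$ denote $K(t)$ with $t_i$ replaced by $v$, and set
\[
V=\{v\in D(0,59k):\ v\notin y-L_i,\ \ |v-t_j|>2\text{ for }j\ne i\}.
\]
The body $y-L_i$ has $u$ on its boundary and has diameter at most $1$, so it misses the removed balls. Hence $V$ is connected. It contains $t_i$, and $u\in\overline V\setminus V$. Also $y\in F_{K[v]}$ for $v\in V$.

Let $A$ and $W=A\cup b_i(u)$ be given by Lemma~\ref{lem:match}(b) for $K[u]$. Suppose that $g(y,K[v])\in A$ for some $v\in V$, say $g(y,K[v])=g(x,K[u])$ with $x\in F_{K[u]}$. The pair $((x,K[u]),(y,K[v]))$ is weakly lawful because $y\in L_i+u$. Its latent segment is a point of $A$ and meets no slot. So $B(K[v])=B(K[u])$, which contradicts condition 2.

The connected set $\{g(y,K[v]):v\in V\}$ thus misses $W\setminus b_i(u)$. It meets $W$, because $g(y,K[v])\to g(y,K[u])\in b_i(u)$ as $v\to u$. Since $W$ is open and $b_i(u)$ is closed, the set lies in $b_i(u)$. Take $v=t_i$. \qed
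\end{proof}

Fix a sparse tuple $t^0$ whose entries lie on a ray from the origin, with $|t^0_j|=40k+5j$. We say that object $j$ is \emph{parked} when it is at $t^0_j$. Put
\[
\gamma=g_{K(t^0)},\qquad Q=D(0,20k),\qquad \hat L=\mathrm{conv}(L_1).
\]
Then $\gamma$ is an open embedding whose domain contains $D(0,40k+1)$, and Equation~\ref{eq:trap} gives
\begin{equation}\label{eq:gamma}
\gamma(\partial(L_i+u))\subseteq b_i(u)\qquad\text{for }|u|<40k.
\end{equation}

\begin{lemma}\label{lem:dis}
\begin{enumerate}
\item[(a)] If $|u|<20k+1$, then $b_1(u)\subseteq\gamma(\hat L+u)$.
\item[(b)] If $t$ is sparse, $y\in Q\setminus(L_1+t_1)$, and $|y-t_j|>5$ for all $j\ge2$, then $g(y,K(t))=\gamma(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a) it is enough to show that
\begin{equation}\label{eq:out}
\gamma(y)\notin b_1(u)\qquad\text{for }y\in D(u,2)\setminus(\hat L+u).
\end{equation}
Indeed, $b_1(u)\cap\gamma(\hat L+u)=b_1(u)\cap\gamma(D(u,2))$ is then closed and open in the connected set $b_1(u)$, and it is non-empty by (\ref{eq:gamma}). There are three cases.

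\emph{At least two objects.} Choose a unit vector $\nu$ with $\langle\nu,p-y\rangle<0$ for all $p\in\hat L+u$. Choose $u'$ with $y\in L_2+u'\subseteq\{p:\langle\nu,p-y\rangle\ge0\}$. Then $y\in\partial(L_2+u')$ and $|u'-u|<3$. Place object 1 at $u$ and object 2 at $u'$, and park the others. Sliding object 2 by $7\nu$ is a path in $\Sext$ ending at a sparse tuple, and so is sliding object 1 by $-7\nu$. By Lemma~\ref{lem:match}(c), the first two slots of this configuration are $b_1(u)$ and $b_2(u')$. They are therefore disjoint. Since $\gamma(y)\in b_2(u')$ by (\ref{eq:gamma}), we obtain (\ref{eq:out}).

\emph{One object, with $L_1$ a point.} By Lemmas~\ref{lem:match}(a) and~\ref{lem:top}(c), $b_1(u)$ is a point. It equals $\gamma(u)$ by (\ref{eq:gamma}), and (\ref{eq:out}) follows.

\emph{One object, with $L_1$ extended.} Condition 4 holds. On the connected set $V=D(0,50)\setminus(y-L_1)$ define $w(v)=g(y,K(v))$. Note that $w(v)\notin b_1(v)$. Take $v,v'\in V$ with $b_1(v)\ne b_1(v')$, and abbreviate $w=w(v)$, $w'=w(v')$, $b=b_1(v)$. We claim that $w'$ lies in the closed convex cone
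\[
\Gamma=\{w+\tau(q-w):\ \tau\ge0,\ q\in b\}.
\]
Suppose not, and take an interior point $q$ of $b$ off the line through $w$ and $w'$. The segment $[q,w']$ crosses $\partial\Gamma$ at a point $r\ne w$. A linear functional $\ell$ supporting $\Gamma$ at $r$ satisfies $\ell\le\ell(r)=\ell(w)$ on $b$. Since $\ell(q)<\ell(r)$, we have $\ell(w')>\ell(w)$.

The ray from $w$ through $r$ meets $b$. Let $z$ be a point of this ray just beyond its last point in $b$. By Lemma~\ref{lem:match}(b), $z=g(x,K(v))$ for some $x\in F_{K(v)}$. The segment $\seg xy$ meets the object. Otherwise $((x,K(v)),(y,K(v)))$ would be a transition that leaves $b$ unchanged although $\seg zw$ meets $b$, against condition 4. So $((x,K(v)),(y,K(v')))$ is weakly lawful, and $[z,w']$ meets $b$. But $z\notin b$, and $\ell>\ell(w)$ on the rest of $[z,w']$. This contradiction proves the claim.

Now fix $v$, and choose a linear functional $\ell'$ with $\ell'>\ell'(w)$ on $b_1(v)$. For $v'\neq v$ near $v$, we also have $\ell'>\ell'(w')$ on $b_1(v')$. Moreover, $b_1(v')\ne b_1(v)$ by Lemmas~\ref{lem:basic}(b) and~\ref{lem:match}(c). If $w'\ne w$, the claim gives $\ell'(w')>\ell'(w)$, and exchanging $v$ and $v'$ gives the opposite inequality. So $w(\cdot)$ is locally constant, hence constant on $V$. As $u,t_1^0\in V$, we get $\gamma(y)=w(u)\notin b_1(u)$. This completes (a).

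For (b), given a unit vector $\nu$, choose $u$ with $y\in L_1+u\subseteq\{p:\langle\nu,p-y\rangle\ge0\}$. Then $|u-y|\le1$, so Equation~\ref{eq:trap} applies. With (a) it gives $g(y,K(t))\in\gamma(\hat L+u)$. The point $p=\gamma^{-1}(g(y,K(t)))$ thus satisfies $\langle\nu,p-y\rangle\ge0$ for every $\nu$, so $p=y$. \qed
\end{proof}

\begin{lemma}\label{lem:proj}
On $Q$, the map $\gamma$ agrees with a projective transformation $P$.
\end{lemma}
\begin{proof}
Let $\alpha\subseteq Q$ be the preimage under $\gamma$ of a non-degenerate closed segment contained in $\gamma(Q)$. It is a simple arc. Let $\ell$ be a linear functional that attains both its maximum and its minimum on $\hat L$ at unique points. Almost every $\ell$ has this property, since the support function of $\hat L$ is convex and hence differentiable almost everywhere. We claim that $\ell$ stays, along $\alpha$, between its values at the endpoints.

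Otherwise, after possibly changing the sign of $\ell$, there is a subarc $\beta$ with endpoints $x\ne y$ such that $\ell(x)=\ell(y)$ and $\ell>\ell(x)$ on the rest of $\beta$. Choose $u$ so that the maximizer of $\ell$ on $\hat L+u$ is $(x+y)/2$. This point belongs to $L_1+u$, while $\hat L+u$ misses $\beta$. Let $t$ be $t^0$ with first entry replaced by $u$. The pair $((x,K(t)),(y,K(t^0)))$ is weakly lawful. By Lemma~\ref{lem:dis}(b), its latent segment is $[\gamma(x),\gamma(y)]=\gamma(\beta)$. The first slot changes, since $b_1(u)\subseteq\Omega_{K(t^0)}$ by Lemma~\ref{lem:dis}(a), whereas $b_1(t_1^0)$ misses $\Omega_{K(t^0)}$. So $\gamma(\beta)$ meets $b_1(u)\subseteq\gamma(\hat L+u)$, contradicting the injectivity of $\gamma$.

By density the claim holds for every $\ell$. Hence $\alpha$ lies in the segment joining its endpoints. The local fundamental theorem shows that $\gamma^{-1}$ is projective on each open ball in $\gamma(Q)$. Projective transformations that agree on an open set are equal, and $\gamma(Q)$ is connected, so one transformation serves for all the balls. \qed
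\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
\emph{The agent.} Let $K'\in\Sext$ and $y\in F_{K'}$ be arbitrary. Put $w=g(y,K')$ and $\hat y=P^{-1}(w)$, a point of projective space. Suppose that $\hat y\ne y$.

Choose $x$ off the line through $y$ and $\hat y$ such that $[x,y]$ has an initial piece of length $10k$ inside $D(0,13k)$. Any point off that line and close enough to $-12k\,y/|y|$ will do; if $y=0$, use any vector of norm $12k$ instead. Let $e=(y-x)/|y-x|$, and let $\Lambda$ be the affine part of the line through $x$ and $\hat y$. Since $y\notin\Lambda$, there is a linear functional $\ell$ that is constant on $\Lambda$ and has $\ell(e)>0$. For $r\in\{1,5\}$, choose $u^r$ with
\[
x+re\in L_1+u^r\subseteq\{p:\ell(p)\ge\ell(x+re)\}.
\]
The two sets $\hat L+u^r$ lie in $Q$, miss $\Lambda$, and are disjoint from each other. By Lemma~\ref{lem:dis}(a), the two bodies $b_1(u^r)$ are distinct. So we can fix $r$ with $b_1(u^r)\ne B_1(K')$.

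Put $t_1=u^r$ and $t_j=x+10je$ for $2\le j\le k$. This tuple is sparse, and $g(x,K(t))=P(x)$ by Lemmas~\ref{lem:dis}(b) and~\ref{lem:proj}. The segment $[x,y]$ meets every object of $K(t)$, so $((x,K(t)),(y,K'))$ is weakly lawful. Hence $[P(x),w]$ meets $b_1(u^r)\subseteq P(\hat L+u^r)$. Applying $P^{-1}$ shows that $\Lambda$ meets $\hat L+u^r$, a contradiction.

Therefore $g(y,K')=P(y)$. Every $y\in\Sint$ is free for some tuple of markers, so $P$ is finite on $\Sint$. By continuity, the identity also holds when $y$ coincides with a point-like object.

\emph{The objects.} Fix $K$ and $i$, with $N,A,W$ as in Lemma~\ref{lem:match}(b). The set $P(N)$ is open and connected, has boundary $P(\partial N)$, and contains $A=P(N\setminus K_i)$. So $W=P(N)$, and
\[
B_{\sigma_K(i)}(K)=W\setminus A=P(K_i).
\]
A remaining slot that is extended misses $P(F_K)$ and every $P(K_i)$, so it misses $P(\Sint)$.

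\emph{The assignment of slots.} Suppose that $K$ and $K'$ differ only in object $i$, and that $K_i\cap K_i'=\emptyset$. Take $p\in\partial K_i$ and $x\in F_K$ close to $p$. The pair $((x,K),(p,K'))$ is weakly lawful, and $[P(x),P(p)]$ meets only the slot $\sigma_K(i)$ of $B(K)$. So $B(K)$ and $B(K')$ agree outside the index $\sigma_K(i)$. By symmetry they agree outside $\sigma_{K'}(i)$. They are not equal, by condition 2 and because $g_K=g_{K'}$ on $F_K\cap F_{K'}\ne\emptyset$. Hence $\sigma_K(i)=\sigma_{K'}(i)$. The other objects keep their slots, so $\sigma_K=\sigma_{K'}$.

Now let $K$ be arbitrary. Each of its objects meets at most one of the closed unit balls around the markers. Replacing the objects one at a time by translates of the $L_i$ at unobstructed markers, we reach a sparse configuration by steps of the kind just considered. So $\sigma_K$ does not depend on $K$.

\emph{The converse.} If $P$ is finite on the connected set $\Sint$, then its denominator has constant sign on a set $H\supseteq\Sint$ that is an open half-space or $\R^n$. On $H$, the map $P$ is an open embedding that takes open segments to open segments. It takes bodies to bodies by Lemma~\ref{lem:top}(a,b). Conditions 1--3 follow. \qed
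\end{proof}

\subsection{Proofs of the Remaining Results}
\begin{proof}[of Proposition~\ref{prop:sharp}]
Let $\Sint=\R^n$ and $k=m=1$, and let the object be centered at an arbitrary $c\in\R^n$.

\emph{Without condition 1.} Let the object be a point, and allow all transitions consistent with Assumption~\ref{ass:cont}. Take a constant point as the slot and any injection $\R^{2n}\to\R^n$ as $g$. Conditions 2 and 3 hold.

\emph{Without Assumption~\ref{ass:noise}.} Let the object be a point, which a contact along $\seg xy$ sends to $c'=2y-x$. Put $g(x,c)=(x+c)/2$ and $B(x,c)=\{c\}$. This is continuous and injective. At a contact, the points $x,c,y,c'$ lie on a line in this order. So $c$ is strictly between $(x+c)/2$ and $(y+c')/2$, and condition 3 holds.

\emph{Without condition 4.} Let the object be the closed unit ball around $c$, and allow all transitions consistent with Assumption~\ref{ass:cont}. Put
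\[
g(x,c)=x+\frac{x-c}{|x-c|},\qquad B(x,c)=\overline{D(c,2)}.
\]
This is a scene because $|g-c|=|x-c|+1>2$, and conditions 1 and 2 hold. Suppose that $(1-\tau)x+\tau y$ lies in the object for some $0<\tau<1$. The latent agent is always at distance $1$ from the true one, so $(1-\tau)g(x,c)+\tau g(y,c')$ lies in the slot. The latent segment is non-degenerate, since $g(x,c)$ is outside the slot. Hence condition 3 holds. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:labels}]
Equivariance says that $P(x)-x$ takes the same value at the $n+2$ visited positions. These form a projective frame, and a projective transformation is determined by its values on a frame. So $P$ is a translation.

Now let $\Sint$ be bounded, and consider $n$ transitions that move the agent from $x_r$ to $y_r$. If the vectors $y_r-x_r$ are linearly dependent, take for $P$ the reflection in a linear hyperplane containing them. Otherwise, let $P_0(x)=x/(1+\langle\xi,x\rangle)$ with $\xi\ne0$ small. It is finite on $\Sint$, and the vectors $P_0(y_r)-P_0(x_r)$ are linearly independent. Let $M$ be the linear map sending them to the vectors $y_r-x_r$, and take $P=M\circ P_0$. In both cases $P(y_r)-P(x_r)=y_r-x_r$ for all $r$, and $P$ is not a translation. \qed
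\end{proof}

\begin{proof}[of Corollary~\ref{cor:rigid}]
Every body in $\mathcal K_1$ occurs in a state, since the other objects can be placed at markers. The absolute Jacobian determinant of $P$ is a positive multiple of $|\lambda|^{-(n+1)}$. If $\lambda$ were not constant, the volume of $P(L_1+u)$ would be strictly monotone as $u$ moves a short distance along $\nabla\lambda$. This contradicts congruence, so $P(x)=Mx+h$.

Let $S$ be the covariance of $L_1$, which is positive definite. The slot of a translate of $RL_1$ has covariance $MRSR^\top M^\top$. Congruence implies that $\mathrm{tr}(M^\top M\,RSR^\top)$ is independent of $R\in\mathrm{SO}(n)$. Let $\alpha_1\ge\dots\ge\alpha_n$ and $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $M^\top M$ and $S$. Rotations can align their eigenbases in the same order and in the opposite order. Equality of the two traces gives
\[
\sum_{r=1}^n(\alpha_r-\alpha_{n+1-r})(\mu_r-\mu_{n+1-r})=0.
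\]
All terms are non-negative, so $\alpha_1=\alpha_n$ or $\mu_1=\mu_n$. In the first case $P$ is a similarity. In the second case $L_1$ is isotropic. If its slot is isotropic too, then $MM^\top$ is a multiple of the identity, and $P$ is again a similarity. Finally, a slot congruent to $L_1$ is isotropic exactly when $L_1$ is, and it has the same volume. The similarity then has ratio $1$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:actions}]
For $K\in\Sext$, the set $U_K=\{x:(x,K)\in\mathcal S\}$ is open, and it is connected by Lemma~\ref{lem:top}(b). If $x\in U_K$ and $y$ is near $x$, then $((x,K),(y,K))$ is a transition. Hence all states with the same $K$ are linked. By equivariance, $g(x,K)-x$ is a constant $h$ on each class. Fix a class and translate the latent space so that $h=0$.

The point $x$ is not an accumulation point of any slot of $B(x,K)$. Condition 3 therefore makes $B(\cdot,K)$ locally constant, and so equal to a constant $B(K)$ on $U_K$. In particular, its extended slots miss $U_K$. If $K\ne K'$ occur in the class, then $U_K\cap U_{K'}\ne\emptyset$, because a compact subset cannot exhaust the open set $\Sint$. Injectivity then gives $B(K)\ne B(K')$.

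Let $p\in\partial K_i$, and take $x\in F_K$ close to $p$. By Assumption~\ref{ass:cont}, some transition takes the agent from $x$ to $2p-x$, and it changes $K$. Some slot thus changes, and so meets $\seg{x}{2p-x}$. Letting $x\to p$ shows that $p$ lies in a slot of $B(K)$. Since $\partial K_i$ is connected, it lies in a single slot $b$.

If $b$ is a point, then $K_i=b$ by Lemma~\ref{lem:top}(c). Otherwise $b$ is a connected subset of the union of the disjoint closed sets $K_1,\dots,K_k$ and $\R^n\setminus\Sint$, so $b\subseteq K_i$. The complement of $b$ is connected, is unbounded and misses $\partial K_i$. It therefore misses $K_i$, and $b=K_i$. \qed
\end{proof}

\end{document}
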